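# The Exact Worst-Case Bias of Interpolated Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpolated policy gradient (IPG) optimizes a surrogate objective built from on-policy returns, an imperfect critic and replayed states. Gu et al. (2017) bounded the bias of this surrogate by adding one term for each source of error. We treat the three sources jointly and compute the worst-case bias exactly. The formula holds for every discount factor, interpolation weight and critic accuracy, with or without a control variate, and for replay from any finite number of policies. It covers every trust region defined by hypothesis tests, including total variation balls, likelihood ratio bounds, and KL balls of Gaussian policies with a shared covariance. For arbitrary policies under the original maximum-KL assumption, we give a smaller bound that is within a factor 3.5 of the worst case, and we find the best value of each of the three coefficients in its linear form. Under expected-KL constraints, the worst case is given by a convex program on six points. The exact results change the usual reading of IPG: for Gaussian policies at practical radii, the worst-case bias is smallest at an interpolation weight strictly between 0 and 1.

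## 1 Introduction

Trust-region methods in reinforcement learning improve a policy by maximizing a local approximation to its return. Their guarantees rest on bounds for the error of that approximation (Kakade & Langford, 2002; Schulman et al., 2015). To use data more efficiently, many algorithms also rely on a learned critic and on states stored from earlier policies. IPG (Gu et al., 2017) places such algorithms in one family, indexed by a weight $\nu$ on the critic. Its main theorem bounds the bias of the whole family by a sum of three terms, which account for critic error, off-policy states and the policy update.

Later work has sharpened terms of this kind in two ways. One replaces maximum divergences by expected ones (Achiam et al., 2017; Queeney et al., 2021). The other follows more carefully how two state distributions drift apart (Lobel & Parr, 2024; Li et al., 2025). Applied to IPG, both still add up separate estimates. However, the three errors involve the same two functions of the state, so in general they cannot all be extremal together.

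We solve the joint problem. We first show that the two functions take values in a hexagon, which reduces the worst case over rewards and critics to a weighted sum of three distances. We then construct one Markov decision process (MDP) that maximizes all three distances at all times. This gives the exact bias (Theorem 2). The same reduction improves the IPG theorem under its original assumptions (Theorem 1) and gives the exact bias under expected-KL constraints (Theorem 3).

## 2 Preliminaries

We consider MDPs with standard Borel state and action spaces, bounded rewards and discount $\gamma\in(0,1)$. For a policy $\pi$, let $J(\pi)$ be its return, $\rho_t^\pi$ the law of $s_t$, and $\rho^\pi=\sum_{t\ge0}\gamma^t\rho_t^\pi$. The norm $\|\cdot\|$ of a signed measure is its total variation norm, so two probability measures are at distance at most 2. The standard normal distribution function is $\Phi$.

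### 2.1 The Interpolated Objective

Let $\tilde\pi$ be the current policy, $\pi$ the candidate, $\beta$ the behavior policy and $Q_w$ a bounded critic. Write $A^{\tilde\pi}$ for the true advantage and $A_w^{\tilde\pi}=Q_w-\mathbb E_{\tilde\pi}Q_w$ for its estimate. Define
$$f(s)=\mathbb E_\pi[A^{\tilde\pi}(s,\cdot)],\qquad g(s)=\mathbb E_\pi[A_w^{\tilde\pi}(s,\cdot)].$$
Fix $\nu\in[0,1]$. Set $(\chi,b)=(1,1)$ if the control variate is used and $(\chi,b)=(0,\nu)$ otherwise. The two objectives of Gu et al. (2017) are
$$\tilde J=J(\tilde\pi)+(1-\nu)\,\mathbb E_{\rho^{\tilde\pi}}[f]-(b-\nu)\,\mathbb E_{\rho^{\tilde\pi}}[g]+b\,\mathbb E_{\rho^\beta}[g].\tag{1}$$
We study the bias $\Delta=J(\pi)-\tilde J$ in terms of their parameters:
$$|f|\le\zeta,\qquad |g|\le\epsilon,\qquad |A^{\tilde\pi}-A_w^{\tilde\pi}|\le\delta.\tag{2}$$

### 2.2 Additive Bias Bounds

Suppose that $D_{\rm KL}^{\max}(\pi,\tilde\pi)\le\kappa$ and $D_{\rm KL}^{\max}(\tilde\pi,\beta)\le\kappa'$, where the maximum is over states. Theorem 2 of Gu et al. (2017) states that
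$$|\Delta|\le\frac{\nu\delta}{1-\gamma}+\frac{2\gamma}{(1-\gamma)^2}\left(b\epsilon\sqrt{\kappa'}+\zeta\sqrt\kappa\right).\tag{3}$$
Li et al. (2025) control state drift in a finite-horizon setting with the KL chain rule and Pinsker's inequality. Applying their argument to both drifts in IPG, and Pinsker's inequality to the critic term, gives
$$|\Delta|\le\frac{\nu\delta\min\{1,\sqrt{2\kappa}\}}{1-\gamma}+\sum_{t\ge0}\gamma^t\left(b\epsilon\min\{2,\sqrt{2t\kappa'}\}+\zeta\min\{2,\sqrt{2t\kappa}\}\right).\tag{4}$$
We regard Eq. 4 as known and use it as the baseline to improve on.

### 2.3 Trust Regions Defined by Tests

A replay buffer usually holds data from several policies. In Theorem 2 we therefore allow $\rho_t^\beta=\sum_{j=1}^n\lambda_j\rho_t^{\beta_j}$, with $\lambda$ a probability vector. Elsewhere $n=1$.

As in Dong et al. (2022), we measure closeness by the power of tests. Let $F,G_j:[0,1]\to[0,1]$ be continuous and nondecreasing. Assume that $F$ is concave with $F(1)=1$, that $G_j$ is convex with $G_j(0)=0$, and that
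$$\omega:=2F(1/2)-1>0.$$
The trust region requires, at every state and for every measurable $[0,1]$-valued function $\phi$ of the action,
$$\mathbb E_\pi\phi\le F(\mathbb E_{\tilde\pi}\phi),\qquad \mathbb E_{\beta_j}\phi\ge G_j(\mathbb E_{\tilde\pi}\phi).\tag{5}$$

| Constraint relative to $\tilde\pi$ | $F(u)$ | $G(u)$ | $\omega$ |
|---|---|---|---|
| Total variation distance at most $\alpha$ | $\min(1,u+\alpha)$ | $\max(0,u-\alpha)$ | $\min(1,2\alpha)$ |
| Likelihood ratio in $[1-\alpha,1+\alpha]$ | $u+\alpha\min(u,1-u)$ | $u-\alpha\min(u,1-u)$ | $\alpha$ |
| Gaussian, same covariance, KL at most $\kappa$ | $\Phi(\Phi^{-1}(u)+\sqrt{2\kappa})$ | $\Phi(\Phi^{-1}(u)-\sqrt{2\kappa})$ | $2\Phi(\sqrt{2\kappa})-1$ |

Table 1: Standard trust regions that satisfy Eq. 5, with $\alpha\le1$. Each policy may have its own radius. The last row follows from the Neyman–Pearson lemma, and the shared covariance may depend on the state.

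## 3 Joint Decomposition of the Bias

The performance difference identity (Kakade & Langford, 2002) reads $J(\pi)=J(\tilde\pi)+\mathbb E_{\rho^\pi}[f]$. Subtracting Eq. 1 gives
$$\begin{aligned}
\Delta&=\sum_{t\ge0}\gamma^t L(f,g;\rho_t^\pi,\rho_t^{\tilde\pi},\rho_t^\beta),\\
L(f,g;P,\tilde P,P')&=\int f\,d\big(P-(1-\nu)\tilde P\big)-\int g\,d\big(bP'-(b-\nu)\tilde P\big).
\end{aligned}\tag{6}$$
An accurate critic forces $|f-g|\le\eta$ for some $\eta\le\delta$. The pair $(f(s),g(s))$ then lies in the possibly degenerate hexagon
$$\mathcal H_\eta=\{(u,v):|u|\le\zeta,\ |v|\le\epsilon,\ |u-v|\le\eta\}.$$
This set is unchanged if its parameters are replaced by
$$\zeta_*=\min(\zeta,\epsilon+\eta),\qquad\epsilon_*=\min(\epsilon,\zeta+\eta),\qquad\eta_*=\min(\eta,\zeta+\epsilon).$$
These three numbers satisfy the triangle inequalities, so the weights
$$x=\frac{\zeta_*+\eta_*-\epsilon_*}2,\qquad y=\frac{\epsilon_*+\eta_*-\zeta_*}2,\qquad z=\frac{\zeta_*+\epsilon_*-\eta_*}2$$
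are nonnegative. They obey $x+z=\zeta_*$, $y+z=\epsilon_*$ and $x+y=\eta_*$. Informally, $x$ measures advantage that the critic misses, $y$ advantage that it reports falsely, and $z$ advantage that it reports correctly.

**Lemma 1.** *For probability measures $P,\tilde P,P'$, the maximum of $|L(f,g;P,\tilde P,P')|$ over measurable $\mathcal H_\eta$-valued pairs $(f,g)$ is*
$$N_\eta(P,\tilde P,P')=x\|P-(1-\nu)\tilde P\|+y\|bP'-(b-\nu)\tilde P\|+z\|P-(1-b)\tilde P-bP'\|.\tag{7}$$
*It is attained with $L\ge0$.*

## 4 Theoretical Analysis

We begin with the assumptions of Gu et al. (2017) and then give the exact results. In each statement, $x,y,z$ and $\eta_*$ are computed from the value of $\eta$ named there. Proofs follow the references.

### 4.1 Arbitrary Policies with a Maximum-KL Constraint

Let $\psi_\nu(K)=\min\{2-\nu,\sqrt{\nu^2+2K}\}$ and $\Lambda=\sum_{t\ge1}\gamma^t\sqrt t$. By Cauchy–Schwarz, $\Lambda\le\gamma(1-\gamma)^{-3/2}$.

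**Theorem 1.** *Assume Eq. 2, $D_{\rm KL}^{\max}(\pi,\tilde\pi)\le\kappa$ and $D_{\rm KL}^{\max}(\tilde\pi,\beta)\le\kappa'$. With $\eta=\delta\min\{1,\sqrt{2\kappa}\}$,*
$$|\Delta|\le U:=\sum_{t\ge0}\gamma^t\Big[x\,\psi_\nu(t\kappa)+y\,\psi_\nu(\chi t\kappa')+z\min\{2,\psi_0(t\kappa)+b\,\psi_0(t\kappa')\}\Big].\tag{8}$$

*(a) $U$ is at most the right sides of Eqs. 3 and 4. In particular,*
$$|\Delta|\le\frac{\sqrt2}{1-\gamma}\,\nu\delta\sqrt\kappa+\sqrt2\Lambda\,b\epsilon\sqrt{\kappa'}+\sqrt2\Lambda\,\zeta\sqrt\kappa.\tag{9}$$

*(b) Fix $\gamma,\nu,b$. No term of Eq. 9 that is not identically zero admits a smaller coefficient, even on finite MDPs and even if the other coefficients are increased arbitrarily.*

*(c) For all parameter values with $\kappa>0$, some instance has $\Delta\ge U/3.5$.*

Where Eq. 4 adds $\nu$ and $\sqrt{2t\kappa}$, Eq. 8 combines them as $\sqrt{\nu^2+2t\kappa}$. It is strictly smaller than Eq. 4 whenever $\nu$, $x$ and $\kappa$ are positive.

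#### 4.1.1 Monotonic Improvement for Every $\nu$

Gu et al. (2017) prove monotonic improvement for $\nu=0$. For $\nu\delta>0$, the right side of Eq. 3 stays positive at $\pi=\tilde\pi$, so their minorization argument does not extend.

Now evaluate $U$ at the smallest parameters valid for each candidate $\pi$, and let $M(\pi)=\tilde J-U$. At $\pi=\tilde\pi$ we have $\zeta=\epsilon=0$, so $U=0$. Any update with $M(\pi)\ge M(\tilde\pi)$ therefore satisfies
$$J(\pi)\ge M(\pi)\ge M(\tilde\pi)=J(\tilde\pi).$$
This holds for every $\nu$, with or without the control variate.

### 4.2 Exact Bounds on the Interpolated Policy Gradient

Define probability measures on $[0,1]$ as follows:

- $p_0$ is uniform.
- $p_+$ has density $F'$ and an atom of mass $F(0)$ at 0.
- $p_j$ has density $G_j'$ and an atom of mass $1-G_j(1)$ at 1.

Thus $p_+$ favors small actions as much as Eq. 5 permits, and every $p_j$ favors large ones. Our main result is that repeating this choice independently at every step is the worst case.

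**Theorem 2.** *Fix $\gamma,\nu,b,\delta,\epsilon,\zeta$, the replay weights $\lambda_j$ and the functions $F,G_j$. Let $\eta=\omega\delta$. Over all MDPs, policies and critics satisfying Eqs. 2 and 5,*
$$\max|\Delta|=\sum_{t\ge0}\gamma^t\,N_\eta\Big(p_+^{\otimes t},\ p_0^{\otimes t},\ \sum_j\lambda_jp_j^{\otimes t}\Big).\tag{10}$$
*The maximum is attained in an MDP with deterministic transitions.*

No smaller bound follows from these assumptions. We next evaluate Eq. 10 in two cases. For $\kappa>0$, let
$$\sigma(\kappa)=\sqrt{1+\frac{4\log(1/\gamma)}\kappa},\qquad X_\nu(\kappa)=\frac{2}{\sigma(\kappa)}(1-\nu)^{(1+\sigma(\kappa))/2}.$$

**Corollary 1.** *Consider Gaussian policies that share a covariance at each state, with maximum-KL radii $\kappa,\kappa'>0$. Let $\eta=\delta(2\Phi(\sqrt{2\kappa})-1)$. The worst-case bias under Eq. 2 is*
$$B(\nu)=\sum_{t\ge0}\gamma^tN_\eta\Big(\mathcal N(\sqrt{2t\kappa},1),\ \mathcal N(0,1),\ \mathcal N(-\sqrt{2t\kappa'},1)\Big).\tag{11}$$
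*With the control variate, the following also hold.*

*(a) For some $\vartheta\in[\gamma,1]$,*
$$B(\nu)=\frac{\nu\eta_*+\vartheta\left[xX_\nu(\kappa)+yX_\nu(\kappa')+zX_0\big((\sqrt\kappa+\sqrt{\kappa'})^2\big)\right]}{1-\gamma}.\tag{12}$$

*(b) If $\eta_*>0$ and $\sigma(\kappa),\sigma(\kappa')<\gamma/(1-\gamma)$, every minimizer of $B$ lies in $(0,1)$.*

For $\gamma=0.99$, the condition on the radii holds whenever $\kappa,\kappa'\ge10^{-5}$. Equations 3 and 4 increase with $\nu$, and so suggest that weight on the critic always costs bias. The true worst case first decreases. Intuitively, a positive $\nu$ shrinks the on-policy correction to the critic, and that correction is measured at states that the other two policies may not visit.

**Corollary 2.** *Under Eq. 2 and total variation radii $\alpha\in(0,1]$ for $\pi$ and $\alpha'\in[0,1]$ for $\beta$, let $\eta=\delta\min(1,2\alpha)$ and $\Gamma(u)=\frac{2\gamma u}{(1-\gamma)(1-\gamma+\gamma u)}$. Then*
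$$\max|\Delta|=\frac{\nu\eta_*}{1-\gamma}+\big[(1-\nu)x+(1-b)z\big]\Gamma(\alpha)+(b-\nu)y\,\Gamma(\alpha')+bz\,\Gamma(\min\{1,\alpha+\alpha'\}).$$

### 4.3 Arbitrary Policies with an Expected-KL Constraint

Implementations usually constrain the KL divergence averaged over on-policy states. This case also has an exact answer if critic accuracy is measured directly by $\eta$. Let $(f_i,g_i)_{i=1}^6$ list the vertices of $\mathcal H_\eta$, with repetitions if it is degenerate. Let $W(K,K')$ be the maximum of
$$\sum_{i=1}^6\Big[f_i\big(P_i-(1-\nu)\tilde P_i\big)-g_i\big(bP'_i-(b-\nu)\tilde P_i\big)\Big]\tag{13}$$
over probability vectors with $D_{\rm KL}(\tilde P\|P)\le K$ and $D_{\rm KL}(\tilde P\|P')\le K'$. The objective is linear, and the feasible set is compact and convex.

**Theorem 3.** *Let $K>0$ and $K'\ge0$. Over all instances in which $(f,g)$ is $\mathcal H_\eta$-valued, $\mathbb E_{\rho^{\tilde\pi}}D_{\rm KL}(\tilde\pi\|\pi)\le K$ and $\mathbb E_{\rho^{\tilde\pi}}D_{\rm KL}(\tilde\pi\|\beta)\le K'$,*
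$$\sup|\Delta|=\nu\eta_*+\frac\gamma{1-\gamma}W(K,K').$$

## 5 Related Work

The objective and its parameters come from Gu et al. (2017), who build on Kakade & Langford (2002) and Schulman et al. (2015). The minorization argument of Section 4.1.1 is taken from these papers. Achiam et al. (2017) use expected divergences, and Iwaki & Asada (2017) and Queeney et al. (2021) allow samples from past policies. Li et al. (2025) and Qi et al. (2026) study finite-horizon surrogates for language models. The horizon exponent $3/2$ in Eq. 9 follows from the argument of Li et al. Our contributions in Theorem 1 are Eq. 8 and the two optimality statements.

The closest exact result is the simulation lemma of Lobel & Parr (2024), which compares two models in total variation. Their overlap calculation gives the function $\Gamma$ of Corollary 2. Kumar et al. (2022) prove an adaptive Neyman–Pearson lemma for Gaussian smoothing in reinforcement learning. Both compare two processes and involve no critic.

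For two distributions, Lemma 4 below is the adaptive composition theorem of differential privacy (Kairouz et al., 2015; Dong et al., 2022), and its proof adapts the dominating-pair argument of Zhu et al. (2022). We need it for several distributions at once, where a sign condition on the weights makes a single family extremal. That step is related to comonotone bounds on sums (Dhaene et al., 2002) and to the zonoid order (Koshevoy & Mosler, 1998). The example for Theorem 1(b) is a discrete version of the parabolic martingale (see Émery, 1989).

## 6 Numerical Illustration

Table 2 evaluates the bounds for Gaussian policies with the control variate. The exact bias is more than 24 times smaller than Eq. 3, and between 32% and 54% smaller than Eq. 4. Only the exact bias has an interior minimum.

| | $\nu=0$ | $\nu=0.2$ | $\nu=0.45$ | $\nu=1$ |
|---|---|---|---|---|
| Gu et al. (2017), Eq. 3 | 3960 | 4160 | 4410 | 4960 |
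| Additive baseline, Eq. 4 | 238 | 266 | 301 | 379 |
| Exact worst case, Eq. 12 | 161 | 154 | 150 | 174 |

Table 2: Values, to within 1%, for $\gamma=0.99$, $\kappa=\kappa'=0.01$, $\zeta=\epsilon=1$ and $\delta=10$.

## 7 Discussion

We have determined the worst-case bias of IPG for trust regions defined by tests and for expected-KL trust regions. For arbitrary policies under a maximum-KL constraint, we have not found the exact value. There, Theorem 1 determines it within a factor 3.5 and gives the optimal linear coefficients.

Like the original theorem, our results range over all MDPs and place no prescribed bound on the rewards. Further information, such as a reward range or a mixing rate, can give smaller bounds. Corollary 1(b) concerns the worst-case bias of the objective over a finite step. It does not identify the best $\nu$ for a particular task.

## 8 Proof for Lemma 1

Let $\mu_1=P-(1-\nu)\tilde P$ and $\mu_2=bP'-(b-\nu)\tilde P$, so that $\mu_1-\mu_2=P-(1-b)\tilde P-bP'$.

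If $(f,g)\in\mathcal H_\eta$, the intervals $[-z,z]$, $[f-x,f+x]$ and $[g-y,g+y]$ intersect pairwise. Their largest left endpoint, $m=\max\{-z,f-x,g-y\}$, therefore belongs to all three. The identity
$$L=\int(f-m)\,d\mu_1-\int(g-m)\,d\mu_2+\int m\,d(\mu_1-\mu_2)$$
gives $|L|\le N_\eta$.

For equality, let $h_1,h_2,h_3$ be $\pm1$-valued functions given by Hahn decompositions of $\mu_1$, $\mu_2$ and $\mu_1-\mu_2$. The pair $f=xh_1+zh_3$, $g=-yh_2+zh_3$ is $\mathcal H_\eta$-valued and has $L=N_\eta$. $\square$

All our lower bounds use the following way of producing a prescribed pair $(f,g)$.

**Lemma 2.** *Fix the transitions, the policies and bounded functions $f,g$ of the state. Let $\xi(s,a)$ be bounded, with $\mathbb E_{\tilde\pi}\xi=0$ and $\mathbb E_\pi\xi=1$ at every state where $(f,g)\ne(0,0)$. The reward $r=f\xi$ and critic $Q_w=g\xi$ have mean advantages $f$ and $g$, and $A^{\tilde\pi}-A_w^{\tilde\pi}=(f-g)\xi$.*

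*Proof.* The expected reward of $\tilde\pi$ is zero at every state, so its value function vanishes and $A^{\tilde\pi}=f\xi$. Also $\mathbb E_{\tilde\pi}Q_w=0$, so $A_w^{\tilde\pi}=g\xi$. Now take expectations under $\pi$. $\square$

## 9 Proof for Theorem 1

### 9.1 A weighted Pinsker inequality

**Lemma 3.** *If $D_{\rm KL}(P\|\tilde P)\le K$ or $D_{\rm KL}(\tilde P\|P)\le K$, then $\|P-(1-\nu)\tilde P\|\le\psi_\nu(K)$.*

*Proof.* The bound $2-\nu$ is the triangle inequality. Choose a $\pm1$-valued function attaining the norm, and let $u,v$ be its means under $P,\tilde P$. The norm equals $u-(1-\nu)v$.

Suppose first that $D_{\rm KL}(P\|\tilde P)\le K$ and $u\ne v$. Data processing, Taylor's formula for the binary divergence, and Jensen's inequality for the convex function $1/(1-q^2)$ give
$$K\ge\int_v^u\frac{u-q}{1-q^2}\,dq\ge\frac{(u-v)^2}{2(1-m^2)},\qquad m=\frac{u+2v}3.$$
For the other direction of the divergence, exchange $u$ and $v$. In every case, including $u=v$, some $m$ between $u$ and $v$ satisfies $|u-v|\le\sqrt{2K(1-m^2)}$.

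The point $(1-\nu)v+\nu m$ also lies between $u$ and $v$. Hence, by Cauchy–Schwarz,
$$u-(1-\nu)v\le\nu m+|u-v|\le\nu m+\sqrt{2K}\sqrt{1-m^2}\le\sqrt{\nu^2+2K}.\qquad\square$$

### 9.2 The upper bounds

The function $A^{\tilde\pi}-A_w^{\tilde\pi}$ is bounded by $\delta$ and has mean zero under $\tilde\pi$. With Pinsker's inequality, this gives
$$|f(s)-g(s)|\le\delta\min\{1,\|\pi(\cdot|s)-\tilde\pi(\cdot|s)\|\}\le\eta.$$
So Lemma 1 applies to each term of Eq. 6.

The chain rule and data processing give $D_{\rm KL}(\rho_t^\pi\|\rho_t^{\tilde\pi})\le t\kappa$ and $D_{\rm KL}(\rho_t^{\tilde\pi}\|\rho_t^\beta)\le t\kappa'$. We bound the three norms in Eq. 7 by Lemma 3:

- The first is at most $\psi_\nu(t\kappa)$.
- The second is at most $\psi_\nu(t\kappa')$ if $\chi=1$, and equals $\nu=\psi_\nu(0)$ if $\chi=0$.
- The third is a distance between probability measures, so it is at most 2. It also equals $\|(\rho_t^\pi-\rho_t^{\tilde\pi})+b(\rho_t^{\tilde\pi}-\rho_t^\beta)\|$, which is at most $\psi_0(t\kappa)+b\psi_0(t\kappa')$.

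This proves Eq. 8. For (a), use $\psi_\nu\le\nu+\psi_0$ and $\chi\le b$. The bracket in Eq. 8 is then at most
$$\nu(x+y)+(x+z)\psi_0(t\kappa)+b(y+z)\psi_0(t\kappa')\le\nu\eta+\zeta\psi_0(t\kappa)+b\epsilon\psi_0(t\kappa').$$
Summing gives Eq. 4. Dropping the minima gives Eq. 9. Equation 3 follows from $\eta\le\delta$ and $\Lambda\le\sum_t t\gamma^t=\gamma/(1-\gamma)^2$.

### 9.3 Optimality of the coefficients

*The first coefficient.* Take one state and actions $a=\pm1$. Let $\tilde\pi=\beta$ be uniform, $\pi(a)=(1+\theta a)/2$, $r=a$ and $Q_w=0$. Then $\delta=1$, $\zeta=\theta$, $\epsilon=0$ and $\Delta=\nu\theta/(1-\gamma)$. As $\theta\downarrow0$, we have $\sqrt{2\kappa}\sim\theta$, and the other two terms of Eq. 9 are $O(\theta^2)$. If $\nu>0$, the first coefficient must be at least $\sqrt2/(1-\gamma)$.

*The other two coefficients.* Fix $T\ge2$. The states are the pairs $(t,m)$ with $0\le t<T$ and $m=\pm\sqrt t$, together with an absorbing state at which all policies agree. The initial state is $(0,0)$. Action $a=\pm1$ leads from $(t,m)$ to $(t+1,a\sqrt{t+1})$, or to the absorbing state if $t=T-1$. Define
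$$\tilde\pi(a|t,m)=\frac12\left(1+\frac{am}{\sqrt{t+1}}\right),\qquad d=a\sqrt{t+1}-m,\qquad\pi_\theta=(1+\theta d)\,\tilde\pi.$$
Then $\mathbb E_{\tilde\pi}d=0$ and $\mathbb E_{\tilde\pi}d^2=t+1-m^2=1$. For small $|\theta|$, $\pi_\theta$ is therefore a policy. Its maximum KL divergence from $\tilde\pi$, in either direction, is $\theta^2/2+O(|\theta|^3)$.

The increments $d$ telescope, so the likelihood ratio of the first $t$ actions is $1+\theta m_t+O(\theta^2)$. Since $|m_t|=\sqrt t$,
$$\mathbb E_{\pi_\theta}\operatorname{sign}(m_t)-\mathbb E_{\tilde\pi}\operatorname{sign}(m_t)=\theta\sqrt t+O(\theta^2).$$
Take $\pi=\pi_\theta$ and $\beta=\pi_{-\theta'}$, with $\theta>0$ and $\theta'\ge0$. Apply Lemma 2 with $\xi=d/\theta$ and $f=g=\operatorname{sign}(m)$, all set to zero at the absorbing state. Then $\delta=0$, $\zeta=\epsilon=1$, and Eq. 6 gives
$$\Delta=(\theta+b\theta')\sum_{t<T}\gamma^t\sqrt t+O(\theta^2+\theta'^2).$$
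Taking $\theta'=0$ and $\theta\downarrow0$ shows that the third coefficient is at least $\sqrt2\sum_{t<T}\gamma^t\sqrt t$. If $b>0$, taking $\theta=\theta'^2$ and $\theta'\downarrow0$ shows the same for the second. Letting $T\to\infty$ proves (b).

### 9.4 Tightness at all radii

Sections 10 and 11.1, which do not use Theorem 1, give an instance whose bias is the sum in Eq. 11 with $N_{\omega\delta}$, where $\omega=2\Phi(\sqrt{2\kappa})-1$. That construction also allows $\kappa'=0$.

Let $E(m)=2\Phi(m)-1$. This function is increasing and concave for $m\ge0$, so
$$E(m)\ge0.477\min(m,2),\qquad E(m)\ge0.682\min(m,1).$$
Fix $t$, and put $m=\sqrt{2t\kappa}$ and $m'=\sqrt{2t\kappa'}$. Let $n_1,n_2,n_3$ be the three norms of Eq. 7 for the Gaussian triple.

Integrating the functions 1 and $\operatorname{sign}$ gives $n_1\ge\max\{\nu,E(m)\}$. Hence
$$\psi_\nu(t\kappa)\le\sqrt{\nu^2+\min(m,2)^2}\le\sqrt{1+0.477^{-2}}\;n_1\le2.33\,n_1.$$
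The same argument gives $\psi_\nu(\chi t\kappa')\le2.33\,n_2$ when $\chi=1$. When $\chi=0$, this holds because $n_2=\nu$. Integrating $\operatorname{sign}$ also gives
$$n_3\ge E(m)+bE(m')\ge0.477\,\big(\psi_0(t\kappa)+b\psi_0(t\kappa')\big).$$
Thus the bracket in Eq. 8 is at most $2.33\,N_\eta$, evaluated at the Gaussian triple.

Finally, $\omega\delta\ge0.682\,\eta$, so $0.682\,\mathcal H_\eta\subseteq\mathcal H_{\omega\delta}$. Lemma 1 then gives $N_{\omega\delta}\ge0.682\,N_\eta$. Since $2.33/0.682<3.5$, this proves (c). $\square$

## 10 Proof for Theorem 2

### 10.1 Composition for several policies

Write $\pi_+=\pi$, $\pi_0=\tilde\pi$ and $\pi_j=\beta_j$, and let $i$ range over $\{+,0,1,\dots,n\}$. Call a real vector $c=(c_i)$ *admissible* if $c_+\ge0$ and $c_j\le0$ for $j\ge1$. The entry $c_0$ is unrestricted. Multiplying the entries by nonnegative numbers preserves admissibility. Put
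$$D_t(c)=\Big\|\sum_ic_i\,p_i^{\otimes t}\Big\|.$$

**Lemma 4.** *Under Eq. 5, $\|\sum_ic_i\rho_t^{\pi_i}\|\le D_t(c)$ for every initial distribution, every $t\ge0$ and every admissible $c$.*

*Proof.* We first compare a single action. Fix a state $s$ and a set $S$ of actions, and let $u=\tilde\pi(S|s)$. By Eq. 5 and the signs of $c$,
$$\sum_ic_i\pi_i(S|s)\le c_+F(u)+c_0u+\sum_{j\ge1}c_jG_j(u)=\sum_ic_i\,p_i\big([0,u]\setminus\{1\}\big).$$
The norm of a signed measure is twice its largest value on a set, minus its total mass. Both measures here have total mass $\sum_ic_i$. Therefore
$$\Big\|\sum_ic_i\pi_i(\cdot|s)\Big\|\le D_1(c).\tag{14}$$

We now use induction on $t$, for all initial distributions and admissible vectors together. At $t=0$, both sides equal $|\sum_ic_i|$.

For the step to $t+1$, the triangle inequality allows us to fix the initial state $s$. Let $\ell_i$ be densities of $\pi_i(\cdot|s)$ with respect to a common finite measure $\mathfrak m$. Let $k_i$ be densities of $p_i^{\otimes t}$ with respect to a common finite measure $\mathfrak n$. Given the first action $a$, the law of $s_1$ is the same for all policies. Apply the induction hypothesis from that law, with the admissible vector $(c_i\ell_i(a))_i$:
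$$\begin{aligned}
\Big\|\sum_ic_i\rho_{t+1}^{\pi_i}\Big\|
&\le\int\!\!\int\Big|\sum_ic_i\,\ell_i(a)\,k_i(v)\Big|\,\mathfrak n(dv)\,\mathfrak m(da)\\
&=\int\Big\|\sum_ic_i\,k_i(v)\,\pi_i(\cdot|s)\Big\|\,\mathfrak n(dv)\\
&\le\int\Big\|\sum_ic_i\,k_i(v)\,p_i\Big\|\,\mathfrak n(dv)=D_{t+1}(c).
\end{aligned}$$
The second line is Tonelli's theorem. The third applies Eq. 14 to the admissible vector $(c_ik_i(v))_i$. $\square$

### 10.2 The upper bound

If $\delta>0$, the tests $\phi=\frac12\big(1\pm(A^{\tilde\pi}-A_w^{\tilde\pi})/\delta\big)$ have mean $1/2$ under $\tilde\pi$. Equation 5 therefore gives $|f-g|\le\omega\delta=\eta$. If $\delta=0$, this is immediate. By Eq. 6 and Lemma 1,
$$|\Delta|\le\sum_t\gamma^tN_\eta(\rho_t^\pi,\rho_t^{\tilde\pi},\rho_t^\beta).$$
The three norms in $N_\eta$ correspond to the vectors $(c_+,c_0,(c_j)_j)$ given by
$$\big(1,\ \nu-1,\ 0\big),\qquad\big(0,\ b-\nu,\ (-b\lambda_j)_j\big),\qquad\big(1,\ b-1,\ (-b\lambda_j)_j\big).$$
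All three are admissible. Lemma 4 now bounds $|\Delta|$ by the right side of Eq. 10.

### 10.3 An MDP attaining the bound

Let the action space be $[0,1]$. The states are finite strings of actions, starting from the empty string, and each action is appended to the current state. At every state, let $\pi_i$ draw its action from $p_i$.

These policies satisfy Eq. 5. Indeed, let $0\le\phi\le1$ and $\int_0^1\phi=u$. Since $F'$ is nonincreasing and $G_j'$ is nondecreasing,
$$\int\phi\,dp_+\le F(0)+\int_0^uF'=F(u),\qquad\int\phi\,dp_j\ge\int_0^uG_j'=G_j(u).$$

In this MDP, $\rho_t^{\pi_i}=p_i^{\otimes t}$, and different times use disjoint sets of states. We can therefore define $(f,g)$ on the strings of each length $t$ to be the maximizer from Lemma 1 for that time.

Let $\xi=1/\omega$ on $[0,1/2]$ and $\xi=-1/\omega$ on $(1/2,1]$. Its mean is 0 under $p_0$ and $(2F(1/2)-1)/\omega=1$ under $p_+$. Lemma 2 supplies a bounded reward and critic with mean advantages $f$ and $g$. The critic error is $|f-g|/\omega\le\delta$, so Eq. 2 holds. Every term of Eq. 6 equals the corresponding term of Eq. 10. $\square$

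## 11 Proofs for the Corollaries

### 11.1 Gaussian policies

Take $F$ and $G$ from the last row of Table 1. The change of action $u\mapsto-\Phi^{-1}(u)$ sends $p_+,p_0,p_1$ to $\mathcal N(\sqrt{2\kappa},1)$, $\mathcal N(0,1)$ and $\mathcal N(-\sqrt{2\kappa'},1)$. The extremal policies of Section 10.3 are thus Gaussian and have the required divergences.

For $t\ge1$, the likelihood ratios of their $t$-fold products depend only on the sum of the actions divided by $\sqrt t$. Passing to this statistic preserves the three norms, which proves Eq. 11.

*Part (a).* Let $Y_t=\sqrt{2\kappa}\,Z_t-\kappa t$, where $Z$ is a standard Brownian motion. For real $t\ge0$, define
$$n_\nu(t)=\big\|\mathcal N(\sqrt{2t\kappa},1)-(1-\nu)\mathcal N(0,1)\big\|=\nu+2\,\mathbb E\,(1-\nu-e^{Y_t})_+.\tag{15}$$
Since $e^{Y_t}$ is a martingale, $n_\nu$ is nondecreasing. Also $n_\nu(0)=\nu$.

We use the classical law of Brownian motion at an exponential time. Let $\tau$ be an independent exponential variable of rate $\log(1/\gamma)$. Put $\sigma=\sigma(\kappa)$ and $k=(\sigma-1)/2$, so that $k(k+1)=\log(1/\gamma)/\kappa$. For imaginary $q$,
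$$\mathbb E\,e^{qY_\tau}=\frac{k(k+1)}{k(k+1)+q-q^2}=\frac{k+1}{k+1-q}\cdot\frac k{k+q}.$$
So $Y_\tau$ is distributed as an exponential variable of rate $k+1$ minus an independent one of rate $k$. It follows that $\Pr(e^{Y_\tau}<u)=(k+1)u^k/\sigma$ for $0<u\le1$. Integrating over $u\in[0,1-\nu]$ gives $\mathbb E\,n_\nu(\tau)=\nu+X_\nu(\kappa)$.

The variable $T=\lfloor\tau\rfloor$ has $\Pr(T=t)=(1-\gamma)\gamma^t$. By monotonicity and $n_\nu(0)=\nu$,
$$\mathbb E[n_\nu(T)-\nu]\le X_\nu(\kappa)\le\mathbb E[n_\nu(T+1)-\nu]=\gamma^{-1}\,\mathbb E[n_\nu(T)-\nu].$$
Equivalently,
$$\nu+\gamma X_\nu(\kappa)\le(1-\gamma)\sum_t\gamma^tn_\nu(t)\le\nu+X_\nu(\kappa).\tag{16}$$
For $b=1$, the three norms in Eq. 11 have the form of Eq. 15, with parameters $(\nu,\kappa)$, $(\nu,\kappa')$ and $(0,(\sqrt\kappa+\sqrt{\kappa'})^2)$. Adding the three cases of Eq. 16 with weights $x,y,z$ proves Eq. 12.

*Part (b).* The third norm and the weights $x,y,z$ do not depend on $\nu$. Each $n_\nu(t)$ is convex and 1-Lipschitz in $\nu$, so one-sided derivatives may be summed term by term.

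At $\nu=0$, the right derivative of $n_\nu(t)$ is 1 for $t=0$. For $t\ge1$ it is
$$1-2\Pr(Y_t<0)=1-2\Phi(\sqrt{t\kappa/2})=-\tfrac12n_0(t).$$
Equation 16 now gives
$$B'(0+)\le x\left(1-\frac{\gamma}{(1-\gamma)\sigma(\kappa)}\right)+y\left(1-\frac{\gamma}{(1-\gamma)\sigma(\kappa')}\right)<0.$$
At $\nu=1$, every left derivative is 1 because $e^{Y_t}>0$. Hence $B'(1-)=\eta_*/(1-\gamma)>0$, and neither endpoint is a minimizer. $\square$

### 11.2 Total variation

The absolutely continuous parts of $p_+^{\otimes t}$ and $p_1^{\otimes t}$ are Lebesgue measure on $(0,1-\alpha)^t$ and on $(\alpha',1)^t$, respectively. Their singular parts are mutually singular: the first is carried by strings containing a 0, and the second gives such strings no mass.

The distance between two positive measures is the sum of their masses minus twice the mass of their minimum. With $0^0=1$, the three norms at time $t$ are therefore
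$$\nu+2(1-\nu)\big(1-(1-\alpha)^t\big),\qquad\nu+2(b-\nu)\big(1-(1-\alpha')^t\big),$$
$$2\big(1-(1-b)(1-\alpha)^t-b(1-\alpha-\alpha')_+^t\big).$$
Substitute these into Eq. 10 and use $2\sum_t\gamma^t(1-(1-u)^t)=\Gamma(u)$. $\square$

## 12 Proof for Theorem 3

*Upper bound.* The term $t=0$ of Eq. 6 is $\nu\,\mathbb E[f(s_0)-g(s_0)]\le\nu\eta_*$.

Triangulate $\mathcal H_\eta$ and write $(f(s),g(s))$ as a measurable convex combination of the six listed vertices. The coefficients define a Markov kernel from states to $\{1,\dots,6\}$. Apply this kernel to $\rho_t^\pi$, $\rho_t^{\tilde\pi}$ and $\rho_t^\beta$, and average over $t\ge1$ with weights $(1-\gamma)\gamma^{t-1}$. Call the results $P,\tilde P,P'$. The terms $t\ge1$ of Eq. 6 sum to $\gamma/(1-\gamma)$ times Eq. 13.

Let $k_l=\mathbb E_{\rho_l^{\tilde\pi}}D_{\rm KL}(\tilde\pi\|\pi)$. Joint convexity, data processing and the chain rule give
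$$D_{\rm KL}(\tilde P\|P)\le\sum_{t\ge1}(1-\gamma)\gamma^{t-1}\sum_{l<t}k_l=\sum_{l\ge0}\gamma^lk_l\le K.$$
Likewise $D_{\rm KL}(\tilde P\|P')\le K'$. The triple is feasible, which proves the upper bound for $\Delta$. Since $\mathcal H_\eta=-\mathcal H_\eta$, the same argument bounds $-\Delta$.

*Lower bound.* Let $(P,\tilde P,P')$ maximize Eq. 13, and let $\theta>0$ be small. Take an initial state with six actions leading to six absorbing states. At the initial state, let $\pi,\tilde\pi,\beta$ choose among these actions with laws $(1-\theta)P+\theta\tilde P$, $\tilde P$ and $P'$. At the absorbing states, let all three choose uniformly.

At every state, add an independent action coordinate $a'=\pm1$ that does not affect transitions. It has mean $\theta$ under $\pi$ and mean 0 under $\tilde\pi$ and $\beta$. By convexity, for small $\theta$,
$$\mathbb E_{\rho^{\tilde\pi}}D_{\rm KL}(\tilde\pi\|\pi)\le(1-\theta)K-\frac{\log(1-\theta^2)}{2(1-\gamma)}\le K.$$
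The expected divergence for $\beta$ equals $D_{\rm KL}(\tilde P\|P')\le K'$.

Apply Lemma 2 with $\xi=a'/\theta$, taking $(f,g)=(x,-y)$ at the initial state and $(f,g)=(f_i,g_i)$ at absorbing state $i$. As $\theta\downarrow0$, Eq. 6 tends to $\nu\eta_*+\frac\gamma{1-\gamma}W(K,K')$. $\square$
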